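# On exact stability criteria for Metzler positive systems on hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—A polynomial system on a uniform hypergraph is described by one tensor, and a system on a non-uniform hypergraph by one tensor per layer. If these tensors are Metzler, the nonnegative orthant is invariant. For a single irreducible tensor, a nonzero Perron-H-eigenvalue is known to decide the stability of the origin in this orthant. In this paper, we give necessary and sufficient conditions that require neither irreducibility nor a nonzero eigenvalue. We first attach two combinatorial gains to a Metzler tensor of order at least three. When the eigenvalue is zero, one gain decides Lyapunov stability and the other decides divergence in finite time. In all stable cases, we obtain the exact decay order of every node along positive solutions. Next, we characterize Lyapunov stability in the orthant for every cooperative polynomial system, in particular for Metzler systems on non-uniform hypergraphs, by a quantified system of polynomial inequalities. For rational coefficients, stability is therefore decidable in this class, although it is undecidable for general polynomial systems. Examples illustrate both criteria.

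**Index Terms**—Hypergraphs, Metzler tensors, Cooperative systems, Lyapunov stability, Finite-time divergence, Decidability

## I. Introduction

Group interactions in epidemics, ecology and chemistry lead to polynomial systems on hypergraphs [2], [3]. When the agents reinforce one another, the adjacency tensors are Metzler, that is, their off-diagonal entries are nonnegative. Cui, Zhang, Jardón-Kojakhmetov and Cao [1] studied the system $\dot x=Ax^{k-1}$ for an irreducible Metzler tensor $A$ with Perron-H-eigenvalue $\lambda(A)$. Their main result [1, Theorem 2] gives global asymptotic stability in the orthant if $\lambda(A)<0$. It gives instability if $\lambda(A)>0$, with divergence in finite time when $k>2$. For non-uniform hypergraphs, they give a sufficient condition based on a positive vector common to all layers.

These results belong to the theory of cooperative systems. A Perron–Frobenius theorem for irreducible homogeneous cooperative systems was proved in [4]. Without irreducibility, asymptotic stability and upper bounds on the decay rate follow from a positive vector at which the vector field is negative [5], [6]. In the non-homogeneous case, asymptotic stability is characterized through such vectors and max-separable Lyapunov functions [7]–[9]. Further sufficient conditions, based on positive definite and copositive tensors, appear in [10].

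However, these results leave open the critical case, in which the origin may be stable without being attractive. This case occurs at the threshold of a spreading process and in networks with conserved quantities. For a Metzler matrix with Perron eigenvalue zero, the answer is classical: the origin is stable exactly when no path joins two critical components [11], [12]. For tensors, paths do not suffice, since nodes decay algebraically and their states are multiplied along hyperedges.

For general polynomial systems, no algorithmic answer exists. Korda [13] proved Arnold's conjecture that Lyapunov stability is undecidable, even for homogeneous vector fields. Global asymptotic stability of homogeneous vector fields is undecidable as well [14]. One may thus ask whether the Metzler structure removes this obstruction.

The contributions of this paper are threefold. Firstly, Theorem 1 classifies all Metzler systems on uniform hypergraphs with $k\ge3$ and gives two-sided decay estimates for positive solutions in the stable cases. Its qualitative statements for $\lambda(A)\neq0$ are essentially known from [1], [4]–[6]; the new part is the case $\lambda(A)=0$. Secondly, Theorem 2 gives a necessary and sufficient condition for Lyapunov stability in the orthant for all cooperative polynomial systems. Thirdly, we deduce a decision algorithm and extend the condition to equilibria other than the origin. To our knowledge, neither criterion has appeared before.

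Several tools are borrowed. The partition of a tensor is that of [15]. The link between convex monotone maps and stochastic control is developed in [16], and the choice of hyperedges in Lemma 3 is a standard argument for Markov decision processes [17]. The fixed-point argument on a simplex adapts the one used for asymptotic stability in [7], [8]. The nested small parameters of Section V are the infinitesimals of real algebraic geometry [18].

*Notation:* $\mathbb R^n_+$ is the closed nonnegative orthant. Vector inequalities are componentwise, and $x$ is *positive* if $x>\mathbf 0$. The componentwise maximum and minimum are $x\vee y$ and $x\wedge y$. The $i$th unit vector is $\mathbf e_i$, and $x_S$ is the restriction of $x$ to an index set $S$. We write $g\asymp\tilde g$ if $g/\tilde g$ lies between two positive constants.

## II. Preliminaries on tensors and cooperative systems

Let $A$ be a tensor of order $k$ and dimension $n$, and put $m=k-1$. For a multi-index $I=(i_2,\dots,i_k)$, write
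$$x^I=x_{i_2}\cdots x_{i_k},\qquad h(I)=h_{i_2}+\dots+h_{i_k}.$$
If $A$ is Metzler, let $E_i$ be the set of $I\ne(i,\dots,i)$ with $A_{i,I}>0$. For $I\in E_i$, the pair $(i,I)$ is a *hyperedge* with *tail* $i$ and *heads* $i_2,\dots,i_k$, counted with multiplicity. Thus
$$(Ax^{m})_i=A_{i\cdots i}\,x_i^m+\sum_{I\in E_i}A_{i,I}\,x^I .$$

A real number $\lambda$ is an H-eigenvalue, with real eigenvector $x\neq\mathbf0$, if $(Ax^m)_i=\lambda x_i^m$ for all $i$. The principal subtensor $A_S$ consists of the entries with all indices in $S$. A Metzler tensor is *weakly irreducible* if the digraph with an arc from the tail to each head of every hyperedge is strongly connected. Tensors of dimension one count as weakly irreducible.

We recall the following facts, which carry over from nonnegative tensors by a diagonal shift.

**Lemma 1.** *Let $A$ be a Metzler tensor.*

1. *[19], [15, Lemma 2.2] $A$ has a largest H-eigenvalue $\lambda(A)$, the Perron-H-eigenvalue, and it has a nonnegative eigenvector. Moreover, $\lambda(A_S)\le\lambda(A)$ for every nonempty $S$.*
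2. *[20] If $A$ is weakly irreducible, $\lambda(A)$ has a positive eigenvector.*
3. *[21] If $\lambda(A)<0$, then $Av^m<\mathbf 0$ for some $v>\mathbf 0$.*
4. *[15, Theorems 5.2 and 5.3] $\lambda(A)=\lambda(A_S)$ for some weakly irreducible $A_S$.*

Next, let $D$ be $\mathbb R^n_+$ or a box $[0,r]^n$ with $r>0$. A polynomial vector field $f$ is *cooperative* on $D$ if $\partial f_i/\partial x_j\ge0$ on $D$ for all $i\ne j$. Then, for $x,y\in D$,
$$x\le y,\ \ x_i=y_i\quad\Longrightarrow\quad f_i(x)\le f_i(y).\tag{1}$$
If also $f(\mathbf 0)\ge\mathbf 0$, then $f_i(x)\ge-Kx_i$ on each bounded part of $D$, for some constant $K$. Hence nonnegative solutions stay nonnegative and positive solutions stay positive, as long as no coordinate exceeds $r$. Any sum of terms $A_jx^j$ with Metzler tensors $A_j$ is cooperative on $\mathbb R^n_+$.

A $C^1$ curve $z$ in $D$ is a *subsolution* if $\dot z\le f(z)$, and a *supersolution* if $\dot z\ge f(z)$.

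**Lemma 2** (Kamke–Müller comparison, see [22]). *Let $f$ be cooperative on $D$, and let $z,\bar z$ be $C^1$ curves in $D$ with $\dot z-f(z)\le\dot{\bar z}-f(\bar z)$. If $z\le\bar z$ initially, then $z\le \bar z$ at all later times.*

*Proof.* Where $z_i>\bar z_i$, (1) gives $\dot z_i-\dot{\bar z}_i\le f_i(z\vee\bar z)-f_i(\bar z)$. Apply Gronwall's inequality to $\|z\vee\bar z-\bar z\|_1$. ∎

Throughout, *stable* means Lyapunov stable with respect to initial states in $\mathbb R^n_+$.

## III. Critical classes and gains of a Metzler tensor

In this section, $A$ is Metzler with $\lambda(A)\le0$, and $f(x)=Ax^m$.

If $A_S$ and $A_T$ are weakly irreducible and $S\cap T\neq\emptyset$, then $A_{S\cup T}$ is weakly irreducible. The maximal sets with this property therefore partition the nodes, and we call them *classes*. A class $C$ is *critical* if $\lambda(A_C)=0$. Let $C_1,\dots,C_p$ be the critical classes, and let $\mathcal N$ be the set of all other nodes. By Lemma 1, $p=0$ exactly when $\lambda(A)<0$, and $\lambda(A_{\mathcal N})<0$ if $\mathcal N\neq\emptyset$.

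Let $f^c$ be the vector field of $A_{C_c}$, and fix $\delta^c>\mathbf 0$ with $f^c(\delta^c)=\mathbf 0$. An *exit* of $C_c$ is a hyperedge with its tail in $C_c$ and at least one head outside $C_c$. For $i\in C_c$,
$$f_i(z)=f^c_i(z_{C_c})+\sum_{I:\ (i,I)\text{ is an exit}}A_{i,I}\,z^I ,\tag{2}$$
and the first term vanishes when $z_{C_c}$ is a multiple of $\delta^c$.

For $y\in\mathbb R^p_+$, consider the linear inequalities
$$h\ge\mathbf 0,\qquad h_i\ge y_c\ \ (i\in C_c),\qquad mh_i\ge h(I)\ \ (i\in\mathcal N,\ I\in E_i).\tag{3}$$
Their solution set is closed, contains $\|y\|_\infty\mathbf 1$, and is closed under $\wedge$. It thus has a least element $h^y$, which minimizes $\sum_ih_i$. By minimality, $h^y_i=y_c$ on $C_c$. The map $y\mapsto h^y$ is monotone, positively homogeneous and subadditive, and hence continuous. The same holds for the map $M:\mathbb R^p_+\to\mathbb R_+^p$ given by
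$$M(y)_c=\max\{h^y(I):\ (i,I)\text{ is an exit of }C_c\},$$
where an empty maximum is zero. We define the *one-step gain* and the *loop gain* by
$$\gamma(A)=\max_c M(\mathbf 1)_c,\qquad \mu(A)=\sup\{R\ge0:\ M(y)\ge Ry\text{ for some }y\in\mathbb R^p_+\setminus\{\mathbf 0\}\}.$$
Both are set to zero if $p=0$. Monotonicity and homogeneity give $\mu(A)\le\gamma(A)$.

**Remark 1.** Let a walker at a node of $\mathcal N$ choose a hyperedge with that tail and move to a uniformly random head. Then $h^{\mathbf 1}_i$ is the largest achievable probability of reaching a critical class from $i$ [17]. The condition $\gamma(A)<1$ says that these probabilities, summed over the heads of any exit, total less than one. Once the critical classes are known, the gains do not depend on the weights of the hyperedges.

The next lemma provides the vectors from which we build comparison functions.

**Lemma 3.** *The following hold.*

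1. *There is $v>\mathbf 0$ such that $f_i(v)<0$ for $i\in\mathcal N$ and each $v_{C_c}$ is a multiple of $\delta^c$.*
2. *Let $h=h^y$, $\mathcal N_+=\{i\in\mathcal N:h_i>0\}$ and $\mathcal N_0=\mathcal N\setminus\mathcal N_+$. There is $u>\mathbf 0$, with $u_{C_c}=\delta^c/2$ and $u_{\mathcal N_0}=\mathbf 1$, that has the following property. If $\alpha,\theta>0$ and $z_j\ge\alpha u_j\theta^{h_j}$ for all $j$, with equality at some $i\in\mathcal N_+$, then $f_i(z)\ge z_i^m$.*
3. *For each $i_0\in C_c$, there are a vector $\xi$ and constants $b,\tau_0>0$ such that, for $0\le\tau\le\tau_0$,*
$$\delta^c+\tau\xi\ge\delta^c/2,\qquad f^c(\delta^c+\tau\xi)\ge\tau\mathbf 1-(b+1)\tau\,\mathbf e_{i_0}.$$

*Proof.* 1) Take $v_{\mathcal N}$ from Lemma 1(3) applied to $A_{\mathcal N}$. Put $v_{C_c}=\epsilon\delta^c$ with $\epsilon>0$ small.

2) Call $(i,I)$ *tight* if $i\in\mathcal N_+$, $I\in E_i$ and $h(I)=mh_i$. Let $T$ be the set of nodes of $\mathcal N_+$ from which one cannot leave $\mathcal N_+$ by moving from tails to heads of tight hyperedges. A tight hyperedge with tail in $T$ has all its heads in $T$. Lowering $h$ on $T$ by a small constant therefore preserves (3). By minimality, $T=\emptyset$.

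For each $i\in\mathcal N_+$, choose a tight hyperedge $(i,I_i)$ that begins a shortest such path out of $\mathcal N_+$. For $i,j\in\mathcal N_+$, let $mP_{ij}$ be the multiplicity of $j$ in $I_i$. The matrix $P$ is substochastic, and every index has a path to a row with sum less than one. Hence $\mathrm{Id}-P$ is invertible. The equations
$$A_{i,I_i}u^{I_i}=(1+|A_{i\cdots i}|)\,u_i^m,\qquad i\in\mathcal N_+,$$
are linear in the unknowns $\log u_i$, $i\in\mathcal N_+$, with matrix $m(\mathrm{Id}-P)$. So they have a solution. For $z$ as in the statement, tightness gives
$$f_i(z)\ge\alpha^m\theta^{mh_i}\big(A_{i,I_i}u^{I_i}-|A_{i\cdots i}|u_i^m\big)=z_i^m .$$

3) The Jacobian $J$ of $f^c$ at $\delta^c$ is an irreducible Metzler matrix, and $J\delta^c=mf^c(\delta^c)=\mathbf 0$. Deleting row and column $i_0$ therefore leaves a nonsingular matrix. Choose $\xi$ with $\xi_{i_0}=0$ and $(J\xi)_i=2$ for $i\ne i_0$, and use Taylor's formula. If $C_c=\{i_0\}$, then $f^c=0$ and $\xi=0$ works. ∎

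## IV. Metzler-tensor-based systems on a uniform hypergraph

We now consider
$$\dot x=f(x)=Ax^{k-1},\qquad x\in\mathbb R^n_+ .\tag{4}$$

**Theorem 1.** *Let $A$ be any Metzler tensor of order $k\ge3$. Exactly one of the following cases occurs.*

- **a)** *$\lambda(A)<0$. The origin is globally asymptotically stable.*
- **b)** *$\lambda(A)=0$ and $\gamma(A)<1$. The origin is stable but not attractive, and all solutions are bounded.*
- **c)** *$\lambda(A)=0$ and $\mu(A)\le1\le\gamma(A)$. The origin is unstable. All solutions exist for all $t\ge0$, and every positive solution is unbounded.*
- **d)** *$\lambda(A)>0$, or $\lambda(A)=0$ and $\mu(A)>1$. The origin is unstable, and every positive solution diverges in finite time.*

*In cases a) and b), every positive solution satisfies*
$$x_i(t)\asymp(1+t)^{-(1-h_i^{\mathbf 1})/(k-2)},\qquad t\ge0,\quad i=1,\dots,n,\tag{5}$$
*with constants that depend on the solution.*

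*Proof.* The cases are exclusive and exhaustive because $\mu(A)\le\gamma(A)$. If $z$ is a subsolution or a supersolution, so is $\alpha z(t_0+\alpha^{m-1}t)$ for $\alpha>0$. A subsolution can thus be rescaled to start below any positive state. Likewise, a positive supersolution can be rescaled to start above any state.

In Steps 1–3, we assume $\lambda(A)\le0$ and put $h=h^{\mathbf 1}$ and $a_i=(1-h_i)/(m-1)$. Then $0\le a_i\le1/(m-1)$, $a_i=0$ on critical classes, and
$$a(I)=\frac{m-h(I)}{m-1}.\tag{6}$$

*Step 1: a lower bound.* Take $u$ from Lemma 3(2), and let $z_j=\epsilon u_jt^{-a_j}$ for $t\ge1$. We check that $z$ is a subsolution for all small $\epsilon>0$.

- On critical classes, (2) gives $f_i(z)\ge0=\dot z_i$.
- On $\mathcal N_+$, Lemma 3(2) with $\theta=t^{1/(m-1)}$ and $\alpha=\epsilon/\theta$ gives $f_i(z)\ge0\ge\dot z_i$.
- On $\mathcal N_0$, for small $\epsilon$,
$$f_i(z)\ge-|A_{i\cdots i}|\,\epsilon^{m-1}\frac{z_i}{t}\ge-\frac{z_i}{(m-1)t}=\dot z_i .$$

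By Lemma 2, each positive solution has an $\epsilon>0$ such that, on its interval of existence,
$$x_j(t)\ge\epsilon u_j(1+t)^{-a_j}\quad\text{for all }j.\tag{7}$$

*Step 2: stability when $\gamma(A)<1$.* Put $\beta=(1-\gamma(A))/(2(m-1))>0$. By (6), every exit has $a(I)\ge1+2\beta$. By (3), $a(I)\ge ma_i$ for $i\in\mathcal N$ and $I\in E_i$. With $v$ from Lemma 3(1), define for $t\ge t_0>1$
$$z_i=Lv_it^{-a_i}\ \ (i\in\mathcal N),\qquad z_i=Lv_i(1-t^{-\beta})\ \ (i\notin\mathcal N).$$
Note that $z_j\le Lv_jt^{-a_j}$ for all $j$. For $i\in\mathcal N$, we use $f_i(v)<0$ and $ma_i\le a_i+1$ to obtain
$$f_i(z)\le L^mt^{-ma_i}f_i(v)\le L^mt^{-a_i-1}f_i(v)\le-a_iLv_it^{-a_i-1}=\dot z_i ,$$
provided $L$ is large. Fix such an $L$. For $i\notin\mathcal N$, (2) gives $f_i(z)=O(t^{-1-2\beta})$, while $\dot z_i=\beta Lv_it^{-1-\beta}$.

Hence $z$ is a bounded positive supersolution for large $t_0$. Its small rescalings prove stability. Its large rescalings prove $x_i(t)=O((1+t)^{-a_i})$ for every solution. Together with (7), this gives (5). If $\lambda(A)<0$, then $h=\mathbf 0$ and all solutions tend to zero. If $\lambda(A)=0$, then (7) keeps positive solutions away from zero. This proves a) and b).

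*Step 3: unboundedness when $\gamma(A)\ge1$.* Some class $C=C_c$ has an exit $(i_0,I)$ with $h(I)\ge1$, that is, $a(I)\le1$. Take $\xi,b,\tau_0$ from Lemma 3(3) for $i_0$. Let $x$ be a positive solution defined for all $t\ge0$. By (2) and (7), there is $\alpha>0$ such that, for $t\ge1$,
$$x_C\ge2\alpha\delta^c,\qquad \dot x_C-f^c(x_C)\ge\frac{(b+1)\alpha}{t}\,\mathbf e_{i_0}.$$
For $t\ge t_0\geq 3$, define
$$Y=\alpha+\log\log t-\log\log t_0,\qquad\tau=\frac{\alpha}{tY^m},\qquad z=Y(\delta^c+\tau\xi).$$
Since $Y\ge\alpha$, we have $\tau=O(1/t)$ and $\dot z=O(1/(t\log t))$, with constants independent of $t_0$. Take $t_0$ so large that $\tau\le\tau_0$ and $\dot z\le(\alpha/t)\mathbf 1$ for $t\ge t_0$, and $z(t_0)\le2\alpha\delta^c$. Lemma 3(3) and homogeneity then give
$$\dot z-f^c(z)\le\frac{(b+1)\alpha}{t}\,\mathbf e_{i_0}.$$
By Lemma 2, $x_C\ge z\ge Y\delta^c/2$, which tends to infinity. Positive states lie arbitrarily close to the origin, so the origin is unstable.

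*Step 4: global existence when $\lambda(A)=0$ and $\mu(A)\le1$.* Draw an arc $c\to d$ on $\{1,\dots,p\}$ whenever $M(\mathbf e_d)_c>0$. Number the strongly connected components $S_1,\dots,S_q$ so that arcs starting in $S_l$ end in $S_1\cup\dots\cup S_l$.

On the unit simplex of vectors supported in $S_l$, apply Brouwer's theorem to the normalization of $y\mapsto y+M(y)_{S_l}$. This gives a nonzero $y^l\ge\mathbf 0$ supported in $S_l$ and a number $\nu_l\ge0$ with
$$M(y^l)_c=\nu_ly^l_c\qquad(c\in S_l).$$
Then $M(y^l)\ge\nu_ly^l$, so $\nu_l\le1$. If $c\to d$ within $S_l$ and $y^l_d>0$, then $M(y^l)_c>0$ and so $y^l_c>0$. Hence $y^l$ is positive on $S_l$. By subadditivity, $M(y^j)_c=0$ for $c\in S_l$ and $j>l$.

For nonnegative nondecreasing functions $\theta_1(t),\dots,\theta_q(t)$, put
$$H=\sum_l\theta_lh^{y^l},\qquad z_i=v_i\exp(H_i).$$
For $i\in\mathcal N$, (3) gives $f_i(z)\le\exp(mH_i)f_i(v)<0\le\dot z_i$.

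Now let $i\in C_c$ with $c\in S_l$. Then $H_i=\theta_ly^l_c$, and every exit $(i,I)$ satisfies
$$H(I)\le\sum_j\theta_jM(y^j)_c\le H_i+K\sum_{j<l}\theta_j$$
for a constant $K$. By (2), $f_i(z)\le K'z_i\exp(K\sum_{j<l}\theta_j)$ for another constant $K'$, whereas $\dot z_i=y^l_c\dot\theta_lz_i$. So $z$ is a supersolution if
$$\dot\theta_l=K''\exp\Big(K\sum_{j<l}\theta_j\Big),\qquad\theta_l(0)=0,$$
with $K''$ large. This system is triangular, and its solution exists for all $t\ge0$. Rescaling $z$ shows that no solution of (4) diverges in finite time. With Step 3, this proves c).

*Step 5: divergence in finite time.* By rescaling, it suffices to find one subsolution that is unbounded on a bounded time interval. If $\lambda(A)>0$, take $(1-(m-1)\lambda(A)t)^{-1/(m-1)}\delta$, where $\delta$ is a nonnegative Perron-H-eigenvector.

Suppose that $\lambda(A)=0$ and $\mu(A)>1$. Choose a nonzero $y\ge\mathbf 0$ and $R\in(1,m]$ with $M(y)\ge Ry$. Now put $h=h^y$, and take $u$ from Lemma 3(2). Choose $\epsilon>0$ such that $2\epsilon<(R-1)h_j$ whenever $h_j>0$. Let $\theta$ solve $\dot\theta=\theta^{1+\epsilon}$, so that $\theta$ diverges in finite time.

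Each class $C_c$ with $y_c>0$ has an exit $(i_0,I)$ with $h(I)\ge Ry_c$. Let $\xi^c$ be the vector of Lemma 3(3) for its tail $i_0$. Define
$$
\begin{aligned}
z_j&=u_j\theta^{h_j}&&(j\in\mathcal N_+),\\
z_j&=1+\theta^{-\epsilon/2}&&(j\in\mathcal N_0),\\
z_{C_c}&=\delta^c&&(y_c=0),\\
z_{C_c}&=\theta^{y_c}\big(\delta^c+\theta^{\,2\epsilon-(m-1)y_c}\,\xi^c\big)&&(y_c>0).
\end{aligned}
$$
The exponent $2\epsilon-(m-1)y_c$ in the last line is negative. For large $\theta$, we therefore have $z_j\ge u_j\theta^{h_j}$ for all $j$, and the following estimates hold.

- On $\mathcal N_+$, $f_j(z)\ge u_j^m\theta^{mh_j}$ by Lemma 3(2), while $\dot z_j=O(\theta^{h_j+\epsilon})$ and $h_j+\epsilon<mh_j$.
- On $\mathcal N_0$, $f_j(z)\ge-2^m|A_{j\cdots j}|$, while $\dot z_j=-(\epsilon/2)\theta^{\epsilon/2}$.
- On a class with $y_c=0$, $f_j(z)\ge0=\dot z_j$.
- On a class with $y_c>0$, $\dot z_j=O(\theta^{y_c+\epsilon})$. By (2) and Lemma 3(3), $f_j(z)\ge\theta^{y_c+2\epsilon}$ for $j\ne i_0$. Since $Ry_c>y_c+2\epsilon$, also
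$$f_{i_0}(z)\ge A_{i_0,I}u^I\theta^{Ry_c}-b\,\theta^{y_c+2\epsilon}\ge\theta^{y_c+2\epsilon}.$$

Thus $z$ is a subsolution if $\theta(0)$ is large. This proves d). ∎

**Remark 2.** For $k=2$, the entries of $h^{\mathbf 1}$ are $0$ or $1$, and $\gamma(A)<1$ reduces to the path condition of [11], [12]. For $k\ge3$, the entries can be fractional. A critical class may then feed another critical class, or feed itself through outside nodes, without destroying stability.

**Example 1.** Let $k=3$ and consider
$$\dot x_1=g(x),\qquad\dot x_2=-x_2^2,\qquad\dot x_3=x_1x_2-x_3^2,$$
with $g$ as in the table. For each choice, the classes are singletons, only $\{1\}$ is critical, $\lambda(A)=0$, and $h^{\mathbf 1}=(1,0,\tfrac12)^\top$.

| $g(x)$ | $\gamma(A)=\mu(A)$ | Behavior of positive solutions |
|---|---|---|
| $x_2x_3$ | $1/2$ | bounded, with $x_1\asymp1$, $x_2\asymp t^{-1}$, $x_3\asymp t^{-1/2}$ |
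| $x_3^2$ | $1$ | unbounded, defined for all $t\ge0$ |
| $x_1x_3$ | $3/2$ | divergent in finite time |

In the first row, $f_1>0$ at every positive state. No function $\max_i(x_i/\delta_i)^{k-1}$ of the type used in [1] is nonincreasing along all solutions, yet the origin is stable.

## V. Metzler-tensor-based systems on non-uniform hypergraphs

On a non-uniform hypergraph, the dynamics are
$$\dot x=A_{k-1}x^{k-1}+\dots+A_2x^2+A_1x,\tag{8}$$
where all $A_j$ are Metzler. There is no scaling symmetry, and terms of different degrees compete. Our criterion uses only cooperativity, so we state it for a general cooperative polynomial field $f$.

For $\sigma,\omega,\eta>0$, let $\Phi(\sigma,\omega,\eta)$ be the following statement: *there are $x\in(0,\sigma]^n$ and $\kappa\in(0,1]$ such that every node $i$ satisfies*
$$f_i(x)\le-\kappa x_i\qquad\text{or}\qquad\big(x_i\ge\omega\ \text{ and }\ f_i(x)\le\eta\kappa\big).\tag{9}$$
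In words, each node either decays at relative rate at least $\kappa$, or stays away from zero and grows much more slowly than $\kappa$. The statement is preserved when $\sigma$ or $\eta$ increases and when $\omega$ decreases.

To handle several small parameters, we use the *cusps*
$$\Omega_L=\{\zeta\in\mathbb R^d:\ 0<\zeta_1<1/L,\ \ 0<\zeta_{l+1}<\zeta_l^L\ \text{ for }l<d\},\qquad L=2,3,\dots$$
A property holds *eventually* if it holds on some cusp. A quantity is $o(1)$ if the supremum of its modulus on $\Omega_L$ tends to zero as $L\to\infty$.

Recall that a set or function is *semialgebraic* if it is described by finitely many polynomial equations and inequalities. We use four standard facts [18], [23]:

- First-order formulas over the reals define semialgebraic sets.
- Witnesses of such formulas can be chosen as semialgebraic functions of the parameters.
- A semialgebraic function satisfies a nontrivial polynomial equation together with its arguments.
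- A semialgebraic function on an open set is $C^1$, with semialgebraic derivatives, outside a nowhere dense semialgebraic set.

The next lemma is proved in the Appendix.

**Lemma 4.** *The following hold in $\mathbb R^d$.*

1. *If the last nonzero entry of $a\in\mathbb R^d$ is positive, then $\zeta^a=\prod_l\zeta_l^{a_l}=o(1)$.*
2. *Every semialgebraic set contains a cusp or is disjoint from one.*
3. *If $g$ is positive and semialgebraic on a cusp, there are $a\in\mathbb Q^d$ and $\epsilon\in(0,1]$ such that, eventually, $g$ is $C^1$, $g\asymp\zeta^a$, and*
$$\Big|\frac{\partial\log g}{\partial\log\zeta_l}-a_l\Big|\le\zeta_l^{\,\epsilon},\qquad l=1,\dots,d .$$

We can now characterize stability.

**Theorem 2.** *Let $f$ be a polynomial vector field with $f(\mathbf 0)=\mathbf 0$ that is cooperative on $[0,r]^n$ for some $r>0$. The origin of $\dot x=f(x)$ is stable in $\mathbb R^n_+$ if and only if*
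$$\forall\sigma>0\quad\exists\omega>0\quad\forall\eta>0:\qquad\Phi(\sigma,\omega,\eta).\tag{10}$$
*In particular, this applies to every system (8).*

*Proof.* If (10) holds, we construct small positive supersolutions. If it fails, we construct subsolutions that escape from the origin. All cusps are taken with $1/L<r$, and $\epsilon$ denotes an exponent for which Lemma 4(3) holds for all functions in use.

*Step 1: (10) implies stability.* By (10) and the monotonicity of $\Phi$, the semialgebraic set where $\Phi$ holds meets every cusp of $\mathbb R^3$. By Lemma 4(2), it contains some $\Omega_N$. Thus $\Phi(\sigma,\sigma^{N+1},\eta)$ holds for $(\sigma,\eta)$ in a cusp of $\mathbb R^2$.

Choose semialgebraic witnesses $x(\sigma,\eta)$ and $\kappa(\sigma,\eta)$. By Lemma 4(3), they are eventually $C^1$, and $x_i\asymp\sigma^{a_i}\eta^{b_i}$. Since $x_i\le\sigma$, either $b_i>0$, or $b_i=0$ and $a_i\ge1$. Put $\alpha=1/(1+\max_ib_i)$, and let the parameters move according to
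$$\dot\sigma=\alpha\kappa\,\eta^{\epsilon/2}\sigma,\qquad\dot\eta=-\alpha\kappa\,\eta .\tag{11}$$
By the chain rule and Lemma 4(3),
$$\frac{\dot x_i}{x_i}\ge\alpha\kappa\big[(a_i-\sigma^\epsilon)\,\eta^{\epsilon/2}-b_i-\eta^\epsilon\big].$$

- If $b_i>0$, then eventually $x_i<\sigma^{N+1}$, so the first alternative of (9) holds. Eventually also $\dot x_i\ge-\alpha(b_i+1)\kappa x_i\ge-\kappa x_i\ge f_i(x)$.
- If $b_i=0$, either alternative gives $f_i(x)\le\eta\kappa$. Eventually $\dot x_i\ge\frac12\alpha\kappa\eta^{\epsilon/2}x_i\ge\eta\kappa$, because $\eta^{1-\epsilon/2}\sigma^{-a_i}=o(1)$.

Fix a cusp $\Omega_L$ on which all these inequalities hold. Given $0<\sigma_0<1/(3L)$, choose $0<\eta_0<\sigma_0^L$ with $(2/\epsilon)\eta_0^{\epsilon/2}\le\log2$. The quantity $\log\sigma+(2/\epsilon)\eta^{\epsilon/2}$ is constant along (11), and $\kappa\le1$. The solution of (11) from $(\sigma_0,\eta_0)$ therefore satisfies
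$$\sigma_0\le\sigma\le2\sigma_0,\qquad\eta_0\exp(-\alpha t)\le\eta\le\eta_0 .$$
So it exists in $\Omega_L$ for all $t\ge0$. The curve $z(t)=x(\sigma(t),\eta(t))$ is a positive supersolution in $[0,2\sigma_0]^n$. By Lemma 2, every nonnegative solution starting below $z(0)$ stays in this box. As $\sigma_0$ is arbitrarily small, the origin is stable.

*Step 2: the persistent nodes.* From now on, assume that (10) fails. By monotonicity, the set where $\Phi$ fails meets every cusp of $\mathbb R^3$, so it contains some $\Omega_N$.

Call $w\in[0,r]^n$ a *subequilibrium* if $f(w)\ge\mathbf 0$. By (1), the maximum $w\vee w'$ of two subequilibria is again one. Let $W$ be the set of nodes $j$ such that subequilibria with $w_j>0$ exist arbitrarily close to the origin. There is $r_0\in(0,r]$ such that all subequilibria in $[0,r_0]^n$ vanish outside $W$.

Taking maxima, we find for each $\omega\in(0,r_0]$ a subequilibrium $w(\omega)\in[0,\omega]^n$ whose support is exactly $W$. If $W=\emptyset$, this is $w(\omega)=\mathbf 0$. Choose $w(\omega)$ semialgebraically. By Lemma 4(3) with $d=1$, there is an integer $N'\ge1$ such that $w_j(\omega)\ge\omega^{N'}$ for $j\in W$ and small $\omega$. For the rest of the proof, put $\eta=\omega^{NN'+1}$. Then
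$$\Phi(\sigma,\omega^{N'},\eta)\ \text{ fails for all }(\sigma,\omega)\text{ in a cusp.}\tag{12}$$

*Step 3: a fixed-point argument.* Let $(\sigma,\omega,\kappa)$ lie in a cusp small enough that (12) applies, $w(\omega)$ has the above properties, and $n\omega<\sigma<r_0$. Define
$$F_i(x)=\begin{cases}f_i(x)+\kappa x_i,&i\notin W,\\ f_i(x)-\eta\kappa\max\{x_i-\omega,0\},&i\in W,\end{cases}$$
on the simplex $\Sigma=\{x\ge w(\omega):\ \sum_ix_i=\sigma\}$. If $x\in\Sigma$ and $x_i=w_i(\omega)$, then (1) gives
$$F_i(x)=f_i(x)\ge f_i(w(\omega))\ge0 .\tag{13}$$

By Brouwer's theorem, the map sending $x$ to the Euclidean projection of $x+F(x)$ onto $\Sigma$ has a fixed point $x$. This point maximizes the linear function $y\mapsto F(x)^\top y$ on $\Sigma$. Hence $F_i(x)=\max_jF_j(x)$ whenever $x_i>w_i(\omega)$.

Suppose that this maximum is negative. Then (13) forces $x>w(\omega)$, so $x$ is positive. The nodes outside $W$ satisfy $f_i(x)<-\kappa x_i$. The nodes in $W$ satisfy $x_i\ge\omega^{N'}$ and $f_i(x)\le\eta\kappa$. This contradicts (12). So the maximum is nonnegative, and with (13) we obtain $F(x)\ge\mathbf 0$.

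We may therefore choose a semialgebraic function $x(\sigma,\omega,\kappa)\in\Sigma$ with $F(x)\ge\mathbf 0$.

*Step 4: an escaping subsolution.* Each $x_i$ is eventually zero or eventually positive. In the first case $f_i(x)\ge0$, so the subsolution inequality for node $i$ holds along any path of parameters.

In the second case, $x_i\asymp\sigma^{a_i}\omega^{b_i}\kappa^{c_i}$. Since $x_i\le\sigma$, the exponents are not all zero and the last nonzero one is positive. As $\kappa\to0$ with $\sigma,\omega$ fixed, every limit point of $x$ is a subequilibrium in $[0,r_0]^n$. Thus $c_i>0$ for $i\notin W$. From $F(x)\ge\mathbf 0$, we obtain three types of nodes.

- (i) If $c_i>0$, then $f_i(x)\ge-\kappa x_i$.
- (ii) If $c_i=0<b_i$, then $i\in W$ and $f_i(x)\ge0$.
- (iii) If $b_i=c_i=0<a_i$, then $i\in W$ and eventually $x_i\ge2\omega$. Hence $f_i(x)\ge\eta\kappa x_i/2$.

Choose $K>0$ so large that $Kc_i>1$ for type (i), $a_i/K<b_i$ for type (ii), and $a_i/K<1/2$ for type (iii). Let the parameters move according to
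$$\dot\sigma=\eta\kappa\sigma/K,\qquad\dot\omega=-\eta\kappa\omega,\qquad\dot\kappa=-K\kappa^2 .\tag{14}$$
Lemma 4(3) gives
$$\frac{\dot x_i}{x_i}\le\eta\kappa\Big(\frac{a_i}{K}-b_i+o(1)\Big)-K\kappa\,(c_i-\kappa^\epsilon).$$
Both $\eta$ and $\kappa^\epsilon/\eta$ are $o(1)$. Eventually, the right-hand side is therefore at most $-\kappa$ for type (i), at most $0$ for type (ii), and at most $\eta\kappa/2$ for type (iii). So $\dot x\le f(x)$ holds along (14) in some cusp $\Omega_L$.

Put $\sigma_1=1/(2L)$, and let $\sigma_0\in(0,\sigma_1)$ be arbitrary. Choose
$$0<\omega_0<\sigma_0^L,\qquad\omega_1=\omega_0(\sigma_0/\sigma_1)^K,\qquad0<\kappa_0<\omega_1^L,$$
and solve (14) from $(\sigma_0,\omega_0,\kappa_0)$. The product $\omega\sigma^K$ is constant, and $\kappa=(\kappa_0^{-1}+Kt)^{-1}$. As long as $\sigma\le\sigma_1$, we have $\omega_1\le\omega\le\omega_0$. During this time the path stays in $\Omega_L$, and $\eta$ is bounded below by a positive constant. Since $\kappa$ is not integrable on $[0,\infty)$, $\sigma$ reaches $\sigma_1$ at a finite time $T$.

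We have obtained a subsolution $z$ with $\|z(0)\|_1=\sigma_0$ and $\|z(T)\|_1=\sigma_1$. By Lemma 2, the solution starting at $z(0)$ either leaves $[0,r]^n$ or has $1$-norm at least $\sigma_1$ at time $T$. Here $\sigma_1$ is fixed and $\sigma_0$ is arbitrarily small, so the origin is unstable. ∎

**Corollary 1.** *Among the vector fields of Theorem 2 with dimension $n$ and degree less than $k$, those with a stable origin form a semialgebraic set of coefficient vectors. For rational coefficients, stability can be decided with $(nk)^{O(n)}$ arithmetic operations.*

*Proof.* The hypothesis of Theorem 2 and condition (10) are first-order formulas in the coefficients. Condition (10) involves $O(n)$ polynomials of degree at most $k$, and four quantifier blocks of sizes $1,1,1,n+1$. A sentence with $s$ polynomials of degree at most $k$ and a fixed number of blocks of sizes $n_1,n_2,\dots$ can be decided in $(sk)^{O(\prod_j(n_j+1))}$ arithmetic operations [18, Chapter 14]. ∎

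The criterion also covers other equilibria, including those on the boundary of the orthant.

**Corollary 2.** *Let $f$ be a polynomial vector field that is cooperative on $[0,r]^n$, with $f(\mathbf 0)\ge\mathbf 0$. Let $x^*\in[0,r)^n$ be an equilibrium with support $S$. Then $x^*$ is stable in $\mathbb R^n_+$ if and only if (10) holds for both*
$$f^+(y)=f(x^*+y),\quad y\in\mathbb R^n_+,\qquad\text{and}\qquad f^-(y)=-f_S(x^*-y),\quad y\in\mathbb R^S_+ .$$
*In $f^-$, the vector $y$ is extended by zeros. The second condition is void if $S=\emptyset$.*

*Proof.* Both fields vanish at zero and are cooperative on a small box. For $i\notin S$ and $\mathbf 0\le x\le x^*$, (1) gives $0\le f_i(\mathbf 0)\le f_i(x)\le f_i(x^*)=0$. Hence $f^+$ and $f^-$ describe exactly the nonnegative solutions above and below $x^*$. Every other solution starting near $x^*$ lies between those starting at $x(0)\wedge x^*$ and $x(0)\vee x^*$. The claim follows from Theorem 2. ∎

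**Example 2.** For integers $p\ge2$ and $q\ge1$, consider the following system of the form (8):
$$\dot x_1=-x_1+x_2,\qquad\dot x_2=x_1-x_2-x_2^p,\qquad\dot x_3=x_1^q .$$
No positive state satisfies $f\le\mathbf 0$, so the common-vector condition of [1] does not apply. We show that the origin is stable exactly when $q\ge p$.

If $q\ge p$, take $\omega=\sigma$, $x=(\tau+\tau^p/2,\ \tau,\ \sigma)^\top$ and $\kappa=\tau^{p-1}/4$. For small $\tau$, nodes 1 and 2 satisfy the first alternative of (9), and node 3 satisfies the second. So (10) holds.

If $q<p$, take $\sigma=1$, any $\omega>0$, and $\eta<\min\{1,\omega^q\}$. Suppose that (9) holds at all nodes. Node 3 needs $x_1^q\le\eta\kappa$, so $x_1<\omega$. Node 1 must then satisfy the first alternative, which gives $x_2\le x_1<\omega$. Node 2 must therefore satisfy it too. Adding these two inequalities yields $\kappa x_1\le x_2^p\le x_1^p$. Thus $x_1^q\le\eta x_1^{p-1}$, which is impossible. So (10) fails.

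## VI. Further discussion

### A. Computation of the gains

Once the critical classes are known, $h^{\mathbf 1}$ and $\gamma(A)$ are found by minimizing $\sum_ih_i$ subject to (3). This is a linear program.

By Step 4 of the proof of Theorem 1, $\mu(A)\le1$ implies that each $S_l$ is the support of a vector $y\ge\mathbf 0$ with $M(y)\le y$ on $S_l$. Conversely, such vectors are all that Step 4 needs, so by Step 5 their existence implies $\mu(A)\le1$. After scaling so that $y\ge\mathbf 1$ on $S_l$, this is a linear feasibility problem in $(y,h)$. Given the critical classes, cases b)–d) can thus be separated in polynomial time.

### B. Feedback control and applications

The feedback $u_i=qx_i^{k-1}$ of [1] shifts the Perron-H-eigenvalue by $q$ and leaves the hyperedges unchanged. For $k\ge3$, Theorem 1 therefore determines all gains $q$ that make the origin stable. They are all $q<-\lambda(A)$, together with $q=-\lambda(A)$ exactly when $\gamma(A-\lambda(A)\mathcal I)<1$, where $\mathcal I$ is the identity tensor.

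The higher-order SIS model of [3], with nonnegative rates, is cooperative on $[0,1]^n$. The cooperative Lotka–Volterra model and the system with a positive constant input in [1] are cooperative on $\mathbb R^n_+$. Theorem 2 and Corollary 2 therefore characterize the stability of their equilibria, also at threshold parameter values and on hypergraphs that are not strongly connected.

## VII. Conclusions

In this paper, we gave exact stability criteria in the nonnegative orthant for Metzler positive systems on hypergraphs. On a uniform hypergraph with $k\ge3$, the Perron-H-eigenvalue and two gains determine stability, finite-time divergence of positive solutions, and their decay orders in the stable cases. For non-uniform hypergraphs, and for all cooperative polynomial systems, Lyapunov stability is a semialgebraic condition and is decidable for rational coefficients.

Two questions remain. Theorem 2 is local, and it does not decide global asymptotic stability or finite-time divergence on a non-uniform hypergraph. We also do not know whether the exponential dependence on $n$ in Corollary 1 can be avoided.

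## Appendix

*Proof of Lemma 4.* 1) Let $a_l>0$ be the last nonzero entry of $a$. On $\Omega_L$, we have $\zeta_l^{1/L}<\zeta_j<1$ for $j<l$. Hence, for large $L$,
$$\zeta^a\le\zeta_l^{\,a_l-\|a\|_1/L}\le\zeta_l^{\,a_l/2}\le L^{-a_l/2}.\tag{15}$$

2) By 1), the ratio of two distinct monomials, taken in the right order, is $o(1)$. A nonzero polynomial therefore equals one of its terms times $1+o(1)$, and eventually has constant sign. Membership in a semialgebraic set depends only on the signs of finitely many polynomials, so the claim follows.

3) Cusps are open, so by 2) a nowhere dense semialgebraic set is disjoint from one. Hence $g$ is eventually $C^1$.

Let $\sum_{j=0}^{J}P_j(\zeta)g^j=0$ be a nontrivial polynomial relation. Eventually, the nonzero polynomials $P_j$ do not vanish. At each point, the largest of the terms $|P_j|g^j$ is at most $J$ times the second largest. By 2), the same two indices $j\ne j'$ serve on a whole cusp. There, $g^{j-j'}\asymp|P_{j'}/P_j|$. Each nonzero polynomial is eventually comparable to a monomial in modulus, so $g\asymp\zeta^a$ for some $a\in\mathbb Q^d$.

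Now fix $l$, and put
$$G=\frac{\partial\log(g/\zeta^a)}{\partial\log\zeta_l}=\frac{\zeta_l}{g}\frac{\partial g}{\partial\zeta_l}-a_l .$$
This function is semialgebraic. Either it is eventually zero, and we are done, or it eventually has constant sign with $|G|\asymp\zeta^b$ for some $b\in\mathbb Q^d$.

Suppose that $(b_l,\dots,b_d)$ is zero or that its last nonzero entry is negative. By 1), $|G|$ is then bounded below on a cusp by a positive function of $\zeta_1,\dots,\zeta_{l-1}$ alone. Fix these coordinates. By taking $\zeta_{l+1},\dots,\zeta_d$ small, we find segments in the cusp, parallel to the $l$th axis, along which $\log\zeta_l$ changes by an arbitrarily large amount. Along them, $\log(g/\zeta^a)$ also changes by an arbitrarily large amount. This contradicts $g\asymp\zeta^a$.

Hence the last nonzero entry $b_j$ of $b$ is positive, and $j\ge l$. By (15) and $\zeta_j\le\zeta_l$, eventually $|G|\le\zeta_l^{\,b_j/4}$. It remains to take the smallest of these exponents over $l$, reduced to $1$ if necessary. ∎
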